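# An Exact Identifiability Condition for Multitask Causal Models with Dependent Factors and Lossy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) describe instruction tuning by a causal model in which each task label depends on a subset of shared latent factors. Their main theorem states that the factors are identifiable exactly when no two of them affect the same set of tasks. It assumes independent exponential-family factors and bijective label functions. We remove these assumptions and find the condition that replaces theirs. The factors may be arbitrarily dependent, the shifts between datasets may have any interaction structure, and the labels may be class labels. We prove that generic identifiability is equivalent to a Hall-type inequality, which can be checked in polynomial time. When it holds, the task graph and the interaction structure are identified too. For injective labels we obtain a sharp bound on the number of datasets and describe all remaining ambiguity. In particular, $\lceil\log_2 n\rceil$ such tasks and three datasets generically identify $n$ dependent factors, even if the shifts contain all interactions of order $n-1$.

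## 1 Introduction

A model trained on several tasks should base each prediction on the factors that cause that task's label. This requires the factors to be determined by the data. Chen et al. [1] study the question in a *meta structural causal model* (meta-SCM). Their *uniform identifiability condition* (UIC) asks that the task–factor adjacency matrix have distinct columns.

Two hypotheses limit that result. First, each label function must be bijective, whereas a sentiment or topic label discards most of the information in its causes. Second, the factors must be independent within each dataset, with exponential-family laws, whereas topic, sentiment and style are usually correlated. Both hypotheses are essential to the proof in [1], which inverts each label function and subtracts factorized log-densities.

We determine what happens without them. Each label coordinate, and each log-density ratio between datasets, is a sum of functions of a few latent coordinates. An alternative representation must reproduce all these functions with no more complex a structure. By restricting to a finite grid, we show that each redefined coordinate can generically cancel a given unwanted interaction in at most one of the functions. This leads to a combinatorial condition, and explicit constructions show that the condition is necessary.

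Our contributions are as follows. (i) We give a necessary and sufficient condition for generic identifiability, for every task graph, every choice of label dimensions, every interaction structure and every number of datasets (Theorem 1). (ii) For arbitrary injective label functions, we give the number of datasets in closed form and describe the remaining ambiguity (Theorem 2). (iii) For additive shifts, we extend the separation of factors in [1] to dependent factors, with no genericity assumption (Theorem 3).

## 2 Related Work

**Identifiability from Multiple Datasets.** Nonlinear ICA identifies $n$ conditionally independent factors from $2n+1$ sufficiently different distributions [2], with a related result for exponential families [3]. Khemakhem et al. [4] allow a dependent base density with factorized modulation, and we take the idea of a free base density from them. Zhang et al. [5] treat a latent Markov network with edge set $E$ using $2n+|E|+1$ distributions. They recover each factor up to mixing with certain neighbours. Li et al. [6] use sparse mixing to lower the count to $2k+1$ for suitable groups of $k$ independent factors. Montagna and Locatello [7] need three environments for independent sources under triangular mixing. Our three-dataset result allows dependent factors and interacting shifts.

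**Identifiability from Tasks and Views.** Yao et al. [8] identify the factors shared by invertible views. Their rule for complements assumes independence. Morioka and Hyvärinen [9] identify dependent factors from disjoint, invertibly observed groups with pairwise interactions. Task sparsity gives sufficient conditions for linear heads [10], for task-relevant groups and their set-theoretic combinations [11, 12], and for binary factors under a rich task distribution [13]. To our knowledge, none of these works gives a necessary and sufficient condition that combines lossy labels, dependent factors and a prescribed number of datasets.

**Proof Techniques.** Removing noise by the Fourier transform follows [3]. Extracting a permutation from a Jacobian determinant is standard in sparsity arguments [5, 10]. Our notion of genericity and the parametric transversality argument come from the theory of prevalence [14]. Counting parameters to rule out representations by functions of fewer variables goes back to Hilbert's thirteenth problem. Compactly supported deformations as a source of non-identifiability are in the spirit of [15]. The new ingredients are the grid inequality (Lemma 2) and the induction that turns it into an exact criterion.

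## 3 Problem Formulation and Theory

### 3.1 Meta-SCM with Dependent Factors

Smooth means $C^\infty$. A *complex* $K$ is a nonempty family of subsets of $[n]$ that is closed under taking subsets. Its members are *faces*, and its maximal members are *facets*. We write $V(K)$ for the space of functions $\sum_{F\in K}u_F(l_F)$ with smooth $u_F$. The model has the following parts.

- $L\in\mathbb R^n$ collects the latent coordinates. A vector-valued factor of [1] is a group of coordinates.
- There are $N\ge1$ datasets, indexed by $d=0,\dots,N-1$. The density $p_0$ of $L$ in dataset $0$ is smooth, positive and otherwise arbitrary.
- A complex $H$ containing all singletons lists the interactions allowed in the shifts between datasets. If $N=1$, its facets are taken to be the singletons.
- Task $t\in[m]$ has a nonempty parent set $S_t\subseteq[n]$ and a smooth label function $g_t:\mathbb R^{S_t}\to\mathbb R^{r_t}$, where $r_t\ge1$. The adjacency matrix is $A_{ti}=\mathbf 1[i\in S_t]$.

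The generating process is

$$
p_d\propto p_0\,e^{\rho_d}\ \text{ with }\rho_d\in V(H)\quad(d\ge1),\qquad X=f(L)+\varepsilon,\qquad Y_t\mid L\sim\kappa_t\big(\cdot\mid g_t(L_{S_t})\big).
$$

We call $(N,H,(S_t,r_t)_t)$ the *design*. The source context $X$ is shared by all tasks. If task-specific contexts are observed jointly, as in [1, Lemma 1], any one of them can serve as $X$.

**Assumption 1 (Context).** The map $f$ is a smooth embedding into a Euclidean space, with closed image.

**Assumption 2 (Denoising).** The noise $\varepsilon$ is independent of $L$ and the labels. Its law is known, and its characteristic function is nonzero almost everywhere.

**Assumption 3 (Label channel).** Each $\kappa_t$ is a known Markov kernel into a finite set or a Euclidean space, and $v\mapsto\kappa_t(\cdot\mid v)$ is injective.

Assumption 3 places no restriction on $g_t$. It covers additive noise. It also covers classification with $r_t+1$ classes and logits $(g_t,0)$. Under our smoothness conventions, the setting of [1] has a product density $p_0$, exponential-family shifts with no interactions, and bijective $g_t$.

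**Signals.** We call the scalar components of the $g_t$, together with $\rho_1,\dots,\rho_{N-1}$, the *signals* $u_e$. Each signal lies in a space $V(K_e)$. For a component of $g_t$, the complex $K_e$ consists of all subsets of $S_t$. For a shift, $K_e=H$. The parent sets and the facets of $H$ are called *scopes*.

### 3.2 Exact Identifiability Condition

**Identifiability.** Two models with the same $n,N,r_t$ are *equivalent* if they give the same laws of $X$ and of each $(X,Y_t)$ in every dataset. We mark the second model with tildes.

Its complexity must be bounded, since a model with no structural restriction fits the data in any coordinates. Let $c_s(H)$ be the number of faces of size $s$. The second model is *admissible* if $|\tilde S_t|\le|S_t|$ for all $t$ and

$$
(c_n(\tilde H),\dots,c_1(\tilde H))\le(c_n(H),\dots,c_1(H))\quad\text{lexicographically}.
$$

Every model with the true design is admissible, but the learner need not know that design.

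**Definition 1 (Identifiability).** A model is *identifiable* if every admissible equivalent model, after a permutation of its coordinates, has the same design and satisfies
$$
(f^{-1}\circ\tilde f)(w)=(\psi_1(w_1),\dots,\psi_n(w_n))
$$
for diffeomorphisms $\psi_i$ of $\mathbb R$.

The necessity argument of [1] exchanges coordinates between vector factors with the same children. Definition 1 counts this as a permutation. If the vector factors satisfy the UIC, then the identified matrix $A$ also determines their grouping.

**Genericity.** Constant signals carry no information, so any criterion based on the design must exclude degenerate models. Fix $R\ge(n+1)^{2n}$ and set

$$
P_R(K)=\operatorname{span}\big\{l^\alpha e^{-\|l_F\|^2}:F\in K,\ \operatorname{supp}\alpha\subseteq F,\ |\alpha|\le R\big\},\qquad\Theta=\prod_eP_R(K_e).
$$

Given a model $\mathcal M$ and $\theta\in\Theta$, the model $\mathcal M_\theta$ has signals $u_e+\theta_e$ and the same $f$, $p_0$ and design. The perturbations are bounded, so the densities can be renormalized.

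**Definition 2 (Generic identifiability).** A design is *generically identifiable* if, for every model $\mathcal M$ with that design, $\mathcal M_\theta$ is identifiable for Lebesgue-almost every $\theta\in\Theta$.

Only the true signals are perturbed. The competing model remains arbitrary.

**The condition.** A pair $\emptyset\ne B\subseteq J\subseteq[n]$ with $|J|\ge2$ is *closed* if:

- **(C1)** no parent set equals $\{i\}$ with $i\in B$;
- **(C2)** every scope that meets $B$ either contains $J$ or is contained in $J$.

**Theorem 1.** *Under Assumptions 1–3, a design is generically identifiable if and only if every closed pair $(B,J)$ satisfies*

$$
\sum_{t:\ S_t\cap B\ne\emptyset,\ S_t\subsetneq J}r_t\;+\;(N-1)\,\mathbf 1[J\notin H]\;\ge\;|B|+1.\tag{1}
$$

*If (1) fails for a closed pair, there is a model $\mathcal M$ such that $\mathcal M_\theta$ is non-identifiable for all $\theta$ near $0$, even when the design is known.*

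**Proof sketch.** (1) Equivalent models differ by a diffeomorphism. Think of $B$ as the coordinates it redefines and of $J$ as the coordinates they depend on. (2) A scope containing $J$ absorbs this change. A signal whose relevant scopes lie strictly inside $J$ imposes one equation. (3) Generically, $|B|$ unknown functions solve at most $|B|$ such equations. An induction on $|J|$ then excludes all mixing. (4) If there are at most $|B|$ equations, a flow or an inversion solves them. The full proof is in Appendix A.3.

### 3.3 Injective Labels

We now assume, as in [1], that the label functions are injective. **In this case they need not be generic, and the condition has a closed form.**

Let $C(i)$ be the intersection of the parent sets containing $i$, with $C(i)=[n]$ if there are none. Let $U(i)\subseteq C(i)$ be the intersection of all scopes containing $i$. Call $i$ *shielded* if $|C(i)|\ge2$ and every face of $H$ containing $i$ lies in $C(i)$. Let $b$ be the largest number of shielded coordinates that share a column of $A$.

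**Theorem 2.** *Suppose Assumptions 1–3 hold and every $g_t$ is injective.*

*(a) Let $N\ge b+2$. For every model and almost every perturbation of its shifts alone, the following holds. Every admissible equivalent model has the same design after a permutation, and the $i$-th component of $f^{-1}\circ\tilde f$ then depends only on $w_{U(i)}$. Conversely, every diffeomorphism of this form yields an equivalent model with the same design.*

*(b) Suppose $U(i)=\{i\}$ for all $i$, so that (a) gives identifiability. If $2\le N\le b+1$, then for any label functions there are priors for which identifiability fails, and continues to fail under all small perturbations.*

**Proof sketch.** Injective labels allow coordinate $i$ to depend only on $C(i)$. If a maximal interaction were cancelled in all the shifts, at least $N-1$ shielded coordinates would share a column. Part (b) uses the construction from Theorem 1. See Appendix A.4.

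Theorem 2 has three consequences for the UIC.

1. **The UIC is the three-dataset case.** Suppose the shifts have no interactions and $N\ge3$. Then identifiability holds generically exactly when each column of $A$ occurs at most $N-2$ times. For $N=3$, this says that the columns are distinct.
2. **Dependence does not require many datasets.** If vector factors of dimension at most $p$ satisfy the UIC, then $b\le p$. Hence $p+2$ datasets give conclusion (a) for every $H$. By comparison, [1] uses $pk+1$ datasets for independent coordinates with $k$ sufficient statistics. If $H$ consists of all sets of size at most $h$, where $1\le h<n$, then $U(i)=\{i\}$. Choosing distinct binary columns gives the statement in the abstract.
3. **Interactions can replace tasks.** For the same $H$ with $2\le h<n$, take two tasks whose parent sets are proper subsets covering $[n]$. Then $b=0$, so two datasets suffice, although $A$ has at most three different columns.

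**For additive shifts, genericity can be replaced by an explicit condition.** Group coordinates with equal columns into factors $L^1,\dots,L^q$. These factors satisfy the UIC. Call the shifts *additive* if $(\rho_1,\dots,\rho_{N-1})=\sum_a\rho^a(l^a)$, where each $\rho^a$ takes values in $\mathbb R^{N-1}$.

**Theorem 3.** *Consider two equivalent models with additive shifts, such that every $g_t$ is injective and $|\tilde S_t|\le|S_t|$. Suppose that either*

*(i) for each $a$, the range of $\rho^a$ is invariant under no nonzero translation, or*

*(ii) the factors are independent under both $p_0$ and $\tilde p_0$.*

*Then, after a permutation, $\tilde A=A$, and $l=f^{-1}\circ\tilde f(w)$ satisfies $\rho^a(l^a)=\tilde\rho^a(w^a)+\mathrm{const}$ for every $a$.*

**Proof sketch.** The change of coordinates is block triangular. Any dependence of the last factor on earlier ones translates the range of its shift, and under (ii) it translates the law of that shift. We remove the factors one at a time. See Appendix A.5.

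For exponential families, $\rho^a=\Lambda_aT_a$, where $T_a$ is the vector of sufficient statistics. The variety assumption, as used in [1], makes $\Lambda_a$ injective. Theorem 3 then makes $T_a(l^a)$ an affine function of $\tilde T_a(w^a)$. This is the separation of factors that [1] derives before applying [3] within each factor. Case (ii) covers their setting. Case (i) allows an arbitrary $p_0$. It holds, for example, for the Gaussian statistics $(l_i,l_i^2)$, since no nonzero translation preserves a product of parabolas.

## 4 Method

Condition (1) involves exponentially many pairs, but it can be tested efficiently.

**Proposition 1.** *Given $N$, the $r_t$ and the list of scopes, generic identifiability can be decided in polynomial time.*

The test has two stages, justified in Appendix A.6.

- **Candidate sets.** For $i,s\in[n]$, let $J$ be the intersection of the scopes of size at least $s$ that contain $i$. An empty intersection is $[n]$. Discard $J$ if $|J|<2$.
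- **Matching.** For each $J$, form a bipartite graph. Its left vertices are the $i\in J$ for which $(\{i\},J)$ is closed. Its right vertices are the signals with $J\notin K_e$. Join $i$ to $e$ if $\{i\}\in K_e$. Accept if, for every $J$ and after duplicating any one left vertex, some matching covers the left side.

**Example.** Take $n\ge3$ binary classification tasks with $S_t=\{t,t+1\}$ modulo $n$. Take two datasets and any $H$ with $[n]\notin H$. In a closed pair, every parent set meeting $B$ lies strictly inside $J$. If $B\ne[n]$, there are at least $|B|+1$ such sets. If $B=[n]$, there are $n$, and the shift contributes one more. So the design is generically identifiable. Removing any task, or the second dataset, violates (1) at $B=J=[n]$. With one dataset the columns of $A$ are still distinct, so the UIC does not suffice for class labels.

## 5 Conclusions

We have replaced the UIC by an exact condition that allows dependent factors, nonparametric shifts and lossy labels. It specifies how label dimensions, datasets and interactions substitute for one another.

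The results concern population distributions, and they require an injective context map and known noise. Theorems 1 and 2 hold generically and do not certify a given model. The negative results refer to the class in which $p_0$ is free. If $p_0$ is also required to factorize, the positive results remain valid, but fewer datasets may suffice. Finite-sample guarantees are left open.

# Appendix

**Overview.** Appendix A.1 reduces equivalence of models to a change of coordinates. Appendix A.2 proves the lemmas. Appendices A.3–A.6 prove the results of the main text.

## A Lemmas and Proofs

**Notations.** A signal *touches* $B$ if $\{i\}\in K_e$ for some $i\in B$. Let $E(B,J)$ be the set of signals that touch $B$ and satisfy $J\notin K_e$. By (C2), the left side of (1) equals $|E(B,J)|$ for every closed pair.

We use Hall's theorem: a finite bipartite graph has a matching covering its left side if and only if every set of left vertices has at least as many neighbours as elements.

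A *regular box* for a smooth map $\varphi:\mathbb R^n\to\mathbb R^n$ is a product of open intervals on which each $\partial_j\varphi_i$ is either nowhere zero or identically zero. On such a box, put
$$
\operatorname{dep}(i)=\{j:\partial_j\varphi_i\ne0\},\qquad\operatorname{dep}(F)=\bigcup_{i\in F}\operatorname{dep}(i).
$$

### A.1 Data Generating Process

**Lemma 1.** *If two models are equivalent, then $\varphi=f^{-1}\circ\tilde f$ is a diffeomorphism of $\mathbb R^n$, and $u_e\circ\varphi-\tilde u_e$ is constant for each signal. In particular, $u_e\circ\varphi\in V(\tilde K_e)$. Conversely, every diffeomorphism $\varphi$ with $u_e\circ\varphi\in V(K_e)$ for all $e$ arises from an equivalent model with the same design.*

*Proof.* The characteristic function of $X$ is the product of those of $f(L)$ and $\varepsilon$. By Assumption 2 and continuity, the two models give $f(L)$ the same law $\nu_d$ in each dataset. The support of $\nu_d$ is the image of $f$, and also the image of $\tilde f$. Hence $\varphi$ is a diffeomorphism, and
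$$
\tilde p_d=(p_d\circ\varphi)\,|\det\nabla\varphi|.\tag{2}
$$
Dividing by the equation for $d=0$ proves the claim for the shifts.

Regard $g_t$ as a function on $\mathbb R^n$. For a measurable set $Q$ of labels,
$$
\mathbb E\big[\mathbf 1_Q(Y_t)e^{\mathrm i\omega\cdot X}\big]=\mathbb E\big[e^{\mathrm i\omega\cdot\varepsilon}\big]\int e^{\mathrm i\omega\cdot x}\,\kappa_t\big(Q\mid g_t(f^{-1}(x))\big)\,\nu_0(dx).
$$
Fourier uniqueness gives $\kappa_t(Q\mid g_t(\varphi(w)))=\kappa_t(Q\mid\tilde g_t(w))$ for almost every $w$. Let $Q$ range over a countable generating algebra. Assumption 3 and continuity then give $g_t\circ\varphi=\tilde g_t$.

For the converse, take $\tilde f=f\circ\varphi$ and $\tilde g_t=g_t\circ\varphi$, and define $\tilde p_d$ by (2). ∎

### A.2 Lemmas

Fix a map $\varphi$, a regular box and a nonempty set $J$. Say that signal $e$ is *cancelled at $J$* if both of the following hold:

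- $J\subseteq\operatorname{dep}(F)$ for some $F\in K_e$;
- $u_e\circ\varphi\in V(K')$ for some complex $K'$ with $J\notin K'$.

**Lemma 2 (Grid inequality).** *For every model $\mathcal M$ and almost every $\theta$, the signals of $\mathcal M_\theta$ have the following property. For every smooth $\varphi$, every regular box and every nonempty $J$,*
$$
\#\{e:e\text{ is cancelled at }J\}\le\#\{i:J\subseteq\operatorname{dep}(i)\}.\tag{3}
$$
*If only some signals are perturbed, (3) holds with the left side restricted to those signals.*

*Proof.* Suppose (3) fails for a parameter $\theta$. Write $s=|J|$, and let $k$ be the right side of (3). Choose a set $E'$ of $k+1$ cancelled signals. For each $e\in E'$, choose $F_e\in K_e$ with $J\subseteq\operatorname{dep}(F_e)$. Put $M=(n+1)^2$.

**Step 1. Choosing a grid.** Fix the coordinates outside $J$. For each $j\in J$, choose $x_{j,1},\dots,x_{j,M}$ in the $j$-th interval of the box. This gives points $w^a$, indexed by $a\in[M]^J$, with $w^a_j=x_{j,a_j}$. Put $z^a=\varphi(w^a)$.

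We can choose the grid so that, for each $e\in E'$, the $M^s$ points $z^a_{F_e}$ are distinct. Indeed, given $a\ne a'$, pick $j$ with $a_j\ne a'_j$, and pick $i\in F_e$ with $j\in\operatorname{dep}(i)$. The difference $\varphi_i(w^a)-\varphi_i(w^{a'})$ is strictly monotone in $x_{j,a_j}$. By Fubini's theorem it vanishes only for a null set of grids. There are finitely many triples $(e,a,a')$.

**Step 2. Counting unknowns.** The number $z^a_i$ depends only on the entries of $a$ indexed by $J\cap\operatorname{dep}(i)$. The arrays with this property form a linear space $Z$, and
$$
\dim Z=\sum_iM^{|J\cap\operatorname{dep}(i)|}\le kM^s+nM^{s-1}.
$$
Let $Z^\circ\subseteq Z$ be the open set on which the distinctness conditions of Step 1 hold.

**Step 3. Counting equations.** Let $\Delta:\mathbb R^{M^s}\to\mathbb R^{(M-1)^s}$ take consecutive differences along each of the $s$ axes. It is surjective, being a tensor product of surjections. It annihilates any array that is constant along one axis.

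If $J\notin K'$, then no face of $K'$ contains $J$. So $\Delta$ annihilates the grid values of every function in $V(K')$. Therefore $(z,\theta)$ is a zero of the smooth map
$$
\Gamma:Z^\circ\times\Theta\to\mathbb R^{(k+1)(M-1)^s},\qquad\Gamma(z,\theta)=\Big(\Delta\big[(u_e+\theta_e)(z^a)\big]_a\Big)_{e\in E'},
$$
where the $u_e$ are the signals of $\mathcal M$.

Polynomials of degree at most $M^s-1\le R$ interpolate arbitrary values at $M^s$ distinct points. Since the Gaussian weight is positive, $P_R(K_e)$ does the same at the points $z^a$. Different signals have separate parameters. Hence $\partial_\theta\Gamma$ is surjective everywhere, and $\Gamma^{-1}(0)$ is a manifold of dimension
$$
\dim\Theta+\dim Z-(k+1)(M-1)^s.
$$

**Step 4. Comparing.** Using $(M-1)^s\ge M^s-sM^{s-1}$ and $k,s\le n$, we get
$$
(k+1)(M-1)^s-\dim Z\ge M^{s-1}\big(M-(k+1)s-n\big)\ge M^{s-1}>0.
$$
Thus $\Gamma^{-1}(0)$ has dimension less than $\dim\Theta$, and its projection to $\Theta$ is a null set.

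The map $\Gamma$ depends on $\varphi$ and the box only through the finite data $J$, $(\operatorname{dep}(i))_i$, $E'$ and $(F_e)_e$. So every exceptional $\theta$ lies in one fixed finite union of null sets. The argument uses only the perturbations of signals in $E'$, which proves the last assertion. ∎

**Intuition.** A coordinate that depends on all of $J$ supplies $M^s$ free values on the grid. Every other coordinate supplies at most $M^{s-1}$. Cancelling one signal costs almost $M^s$ values.

**Lemma 3 (Local to global).** *Let $\varphi$ be a diffeomorphism of $\mathbb R^n$.*

*(a) The regular boxes have dense union. On each of them, the coordinates of $w$ can be permuted so that $i\in\operatorname{dep}(i)$ for all $i$. We call the box* aligned *after this permutation.*

*(b) Let sets $T(i)$ satisfy $i\in T(i)$, and $T(j)\subseteq T(i)$ whenever $j\in T(i)$. Suppose $\operatorname{dep}(i)\subseteq T(i)$ on every aligned box. Then, under the permutation from any one box, $\varphi_i$ depends only on $w_{T(i)}$ throughout $\mathbb R^n$. The same holds for $\varphi^{-1}$.*

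*Proof.* (a) The boundary of the zero set of a continuous function is closed and nowhere dense. Every point outside these boundaries, for all entries of $\nabla\varphi$, lies in a regular box. A nonzero term in the expansion of $\det\nabla\varphi$ gives the permutation.

(b) The matrices whose $(i,j)$ entry vanishes for $j\notin T(i)$ form an algebra with identity. Its invertible matrices form a closed subgroup $G$ of $GL_n(\mathbb R)$. On a dense set, $\nabla\varphi$ lies in the union of the cosets $GP$, where $P$ ranges over permutation matrices. By continuity this holds everywhere.

Distinct cosets are disjoint and closed, and there are finitely many. Since $\mathbb R^n$ is connected, only one occurs. After the permutation from any one box, $\nabla\varphi\in G$ everywhere, and therefore $\nabla(\varphi^{-1})\in G$ everywhere. ∎

**Lemma 4 (Injective labels).** *For two equivalent models, suppose every $g_t$ is injective and $|\tilde S_t|\le|S_t|$. Then on every aligned box, $\tilde S_t=S_t$ for all $t$ and $\operatorname{dep}(i)\subseteq C(i)$ for all $i$.*

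*Proof.* The rank of $\nabla g_t$ is locally constant on a dense open set. There it equals $|S_t|$, by injectivity and the constant rank theorem. Differentiate $g_t\circ\varphi=\tilde g_t$ in a direction $j\notin\tilde S_t$. This gives $\partial_j\varphi_{S_t}=0$ on a dense set, hence everywhere. So $S_t\subseteq\operatorname{dep}(S_t)\subseteq\tilde S_t$, and the size bound forces equality. Intersecting over the tasks with $i\in S_t$ gives the second claim. ∎

### A.3 Proof of Theorem 1

**Step 1. Proving sufficiency.** Assume (1) holds for every closed pair. Take $\theta$ outside the null set of Lemma 2.

We may also assume that no label signal with a singleton parent set is constant on an interval. Indeed, equality of its values at two given distinct rationals is a proper affine condition on $\theta$.

Take an admissible model equivalent to $\mathcal M_\theta$, let $\varphi$ be as in Lemma 1, and fix an aligned box. If $S_t=\{i\}$, then $g_t\circ\varphi$ is nonconstant in every direction $j\in\operatorname{dep}(i)$. Since $|\tilde S_t|\le1$, we obtain
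$$
S_t=\{i\}\quad\Longrightarrow\quad\operatorname{dep}(i)=\tilde S_t=\{i\}.\tag{4}
$$

We prove the following statement for $s=n,n-1,\dots,1$.

> $(\mathrm P_s)$: Every $\operatorname{dep}(i)$ has size at most $s$. For every signal, $K_e$ and $\tilde K_e$ have the same faces of size greater than $s$.

The statement $(\mathrm P_n)$ is trivial. Assume $(\mathrm P_s)$ with $s\ge2$. For $|J|=s$, define
$$
\mu(J)=\#\{e:J\in K_e\},\qquad\tilde\mu(J)=\#\{e:J\in\tilde K_e\},\qquad B_J=\{i:\operatorname{dep}(i)=J\}.
$$
By alignment, $B_J\subseteq J$. By $(\mathrm P_s)$, the right side of (3) is $|B_J|$. Admissibility and $(\mathrm P_s)$ give $c_s(\tilde K_e)\le c_s(K_e)$ for every $e$. Hence
$$
\sum_{|J|=s}\tilde\mu(J)\le\sum_{|J|=s}\mu(J).\tag{5}
$$

*Case $B_J=\emptyset$.* No signal is cancelled at $J$. Since $J\subseteq\operatorname{dep}(J)$, every signal with $J\in K_e$ has $J\in\tilde K_e$. In particular, $\tilde\mu(J)\ge\mu(J)$.

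*Case $B_J\ne\emptyset$.* We first show that $(B_J,J)$ is closed. Condition (C1) follows from (4).

For (C2), let $F$ be a scope that meets $B_J$ and is not contained in $J$. Then $|F|\ge2$, so $F$ is a facet of $K_e$ for some signal $e$. We have $F\cup J\subseteq\operatorname{dep}(F)$ and $|F\cup J|>s$. No set $\operatorname{dep}(i)$ contains $F\cup J$, so (3) shows that $e$ is not cancelled at $F\cup J$. Hence $F\cup J\in\tilde K_e$, and $(\mathrm P_s)$ gives $F\cup J\in K_e$. Since $F$ is a facet, $J\subseteq F$.

Now let $\tau$ be the number of signals touching $B_J$. Every signal with $J\in K_e$ touches $B_J$, so (1) gives
$$
\mu(J)=\tau-|E(B_J,J)|\le\tau-|B_J|-1.
$$
A signal that touches $B_J$ and has $J\notin\tilde K_e$ is cancelled at $J$, using a face $\{i\}$ with $i\in B_J$. By (3), there are at most $|B_J|$ such signals. Therefore
$$
\tilde\mu(J)\ge\tau-|B_J|>\mu(J).
$$

By (5), the second case never occurs, so no $\operatorname{dep}(i)$ has size $s$. By the first case, every face of $K_e$ of size $s$ belongs to $\tilde K_e$. By (5) again, $\tilde K_e$ has no other faces of that size. This proves $(\mathrm P_{s-1})$.

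The statement $(\mathrm P_1)$ gives $\operatorname{dep}(i)=\{i\}$. It gives $\tilde H=H$, since both complexes contain all singletons. It also gives $\tilde S_t=S_t$ when $|S_t|\ge2$, and (4) covers $|S_t|=1$. Lemma 3 with $T(i)=\{i\}$ now shows that $\mathcal M_\theta$ is identifiable.

**Step 2. Reducing necessity to a system of equations.** Let $(B,J)$ be closed, with $|E(B,J)|\le|B|$. Consider diffeomorphisms $\varphi$ that change only the coordinates in $B$, and whose $B$-components depend only on $w_J$.

Every signal outside $E(B,J)$ satisfies $u_e\circ\varphi\in V(K_e)$. This is clear if $e$ does not touch $B$. Otherwise $J\in K_e$, so no facet of $K_e$ is a proper subset of $J$. By (C2), every facet meeting $B$ then contains $J$. Write $u_e$ as a sum over facets. After composition with $\varphi$, each term still depends only on its own facet.

For $e\in E(B,J)$, condition (C2) shows that every face meeting $B$ lies in $J$. So we can write
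$$
u_e=\sigma_e(l_J)+\zeta_e(l_{[n]\setminus B}),\qquad\sigma_e,\zeta_e\in V(K_e).
$$
By Lemma 1, it suffices to find such a $\varphi$ that is not coordinatewise up to permutation and satisfies $\sigma_e\circ\varphi\in V(K_e)$ for all $e\in E(B,J)$.

**Step 3. Fewer equations than unknowns.** Suppose some nonempty $B'\subseteq B$ has $|E(B',J)|<|B'|$. The pair $(B',J)$ is closed, so we may replace $B$ by $B'$.

Take any model. The matrix $\partial\sigma/\partial l_B$ has a nontrivial kernel everywhere, and it has constant rank on some open subset of $\mathbb R^J$. On a smaller open set, choose a smooth nonvanishing vector field in this kernel. Multiply it by a bump function. For small positive time, its flow is a compactly supported diffeomorphism of $\mathbb R^J$ other than the identity. The flow changes only $l_B$ and preserves every $\sigma_e$.

Extend it by the identity to a map $\varphi$ on $\mathbb R^n$. Suppose $\varphi$ were coordinatewise up to a permutation. It is the identity on an open set, so the permutation would be trivial. For $i\in J$, making another coordinate of $J$ large would then give $\varphi_i(w)=w_i$ for every $w_i$. So $\varphi$ would be the identity, a contradiction. In this case no model with the design is identifiable.

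**Step 4. As many equations as unknowns.** Otherwise, Hall's theorem and $|E(B,J)|\le|B|$ give a bijection $e\mapsto i(e)$ from $E(B,J)$ to $B$ with $\{i(e)\}\in K_e$.

Let $p_0$ be the standard Gaussian density, and put $u_e=l_{i(e)}$ for $e\in E(B,J)$. Set any remaining shifts to zero. The remaining label signals and $f$ may be arbitrary. This defines $\mathcal M$.

Choose a basis of each $P_R(K_e)$ from its spanning functions. In $\mathcal M_\theta$ we may then take $\sigma_e=l_{i(e)}+\eta_e(l_J)$, where $\sup\|\nabla\eta_e\|\to0$ as $\theta\to0$. Let $\Sigma:\mathbb R^n\to\mathbb R^n$ replace coordinate $i(e)$ by $\sigma_e$ for each $e\in E(B,J)$. For small $\theta$, we have $\sup\|\nabla\Sigma-I\|\le1/2$. By the contraction principle and the inverse function theorem, $\Sigma$ is a diffeomorphism.

Pick $e_0\in E(B,J)$ and put $i=i(e_0)$. There is $j\in J\setminus\{i\}$ with $\{j\}\in K_{e_0}$. For a shift, any $j\in J\setminus\{i\}$ works. For a label signal, $S_t\subseteq J$, and $S_t\ne\{i\}$ by (C1).

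Let $\Psi$ be the shear that replaces $w_i$ by $w_i+w_j$. Both $\Sigma^{-1}$ and $\Sigma^{-1}\circ\Psi$ have the form considered in Step 2. They turn $\sigma_e$ into $w_{i(e)}$ and $(\Psi w)_{i(e)}$ respectively, and both functions lie in $V(K_e)$. If both maps were coordinatewise up to permutation, then $\Psi$ would be too, which is false. Hence $\mathcal M_\theta$ is non-identifiable for all small $\theta$. ∎

### A.4 Proof of Theorem 2

**Step 1. Recovering the interactions.** Apply Lemma 2 to the shifts alone. Take an admissible equivalent model and an aligned box. By Lemma 4, $\tilde S_t=S_t$ and $\operatorname{dep}(i)\subseteq C(i)$.

Let $J$ be maximal under inclusion among the sets $\operatorname{dep}(F)$ with $F\in H$. Suppose $J\notin\tilde H$. Then $|J|\ge2$, and all $N-1$ shifts are cancelled at $J$. By (3), the set $B=\{i:J\subseteq\operatorname{dep}(i)\}$ has at least $N-1\ge b+1$ elements.

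If $i\in B$ and $i\in F\in H$, the maximality of $J$ gives
$$
F\subseteq\operatorname{dep}(F)=J=\operatorname{dep}(i)\subseteq C(i).
$$
So every $i\in B$ is shielded. Moreover, $B\subseteq J\subseteq C(i)$ for each $i\in B$, so all elements of $B$ have the same column. This contradicts the definition of $b$.

Hence $\operatorname{dep}(F)\in\tilde H$ for every $F\in H$. Since $F\subseteq\operatorname{dep}(F)$, we get $H\subseteq\tilde H$. Admissibility then gives $H=\tilde H$.

**Step 2. Describing the ambiguity.** For a facet $F$ of $H$, we have $F\subseteq\operatorname{dep}(F)\in H$, so $\operatorname{dep}(F)=F$. Together with Lemma 4, this gives $\operatorname{dep}(i)\subseteq U(i)$. Lemma 3 with $T=U$ makes the conclusion global.

Conversely, suppose each $\varphi_i$ depends only on $w_{U(i)}$. Then $\varphi_F$ depends only on $w_F$ for every scope $F$. Lemma 1 gives an equivalent model with the same design. This proves (a).

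**Step 3. Proving sharpness.** Choose a set $B$ of $N-1\le b$ shielded coordinates with the same column. Let $J$ be their common set $C(i)$. Parent sets meeting $B$ contain $J$, facets of $H$ meeting $B$ lie in $J$, and $|J|\ge2$. So $(B,J)$ is closed.

If $J$ were in $H$, it would be the only facet containing a given $i\in B$. This would give $U(i)=J\ne\{i\}$. Thus $J\notin H$, and $E(B,J)$ consists of exactly the $N-1=|B|$ shifts. Each shift touches every coordinate, so Step 4 of Appendix A.3 applies. That construction leaves the label functions arbitrary, which proves (b). ∎

### A.5 Proof of Theorem 3

**Step 1. Triangular form.** Apply Lemma 4, and then Lemma 3 with $T=C$. After a permutation, $\tilde A=A$, and the $i$-th components of $\varphi$ and $\varphi^{-1}$ depend only on the coordinates in $C(i)$.

Order the factors by non-increasing number of tasks. Then $\varphi$ and $\varphi^{-1}$ are block lower triangular. Consequently, $w^{<a}\mapsto l^{<a}$ is a bijection. For fixed $w^{<a}$, the map $w^a\mapsto l^a$ is also a bijection.

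**Step 2. Separation.** Put $\delta_a(w)=\rho^a(l^a)-\tilde\rho^a(w^a)$, where $l=\varphi(w)$. This function depends only on $w^{\le a}$. By Lemma 1, $\sum_a\delta_a$ is constant.

We argue by downward induction on $a$. Suppose $\delta_c$ is constant for all $c>a$. Then $\delta_a=\mathrm{const}-\sum_{c<a}\delta_c$ depends only on $w^{<a}$.

In case (i), fix $w^{<a}$ and vary $w^a$. This gives
$$
\operatorname{range}\rho^a=\operatorname{range}\tilde\rho^a+\delta_a(w^{<a}).
$$
Translation by the difference of any two values of $\delta_a$ therefore preserves the range of $\rho^a$. So $\delta_a$ is constant.

In case (ii), let $W\sim\tilde p_0$ and $L=\varphi(W)\sim p_0$. The variables $W^{<a}$ and $L^{<a}$ determine each other, so both $L^a$ and $W^a$ are independent of $W^{<a}$. Conditioning shows that, for almost every $w^{<a}$, the law of $\rho^a(L^a)$ is the law of $\tilde\rho^a(W^a)$ translated by $\delta_a(w^{<a})$. No probability measure on a Euclidean space is invariant under a nonzero translation. So $\delta_a$ is constant almost everywhere, and hence everywhere by continuity. ∎

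### A.6 Proof of Proposition 1

Let $(B,J)$ be closed, and pick $i\in B$. By (C2), the scopes of size at least $|J|$ that contain $i$ are exactly the scopes that contain $J$. Their intersection $J'\supseteq J$ is one of the at most $n^2$ candidate sets.

A scope meeting $B$ either contains $J$, and hence $J'$, or lies strictly inside $J$. So $(B,J')$ is closed and $E(B,J')=E(B,J)$. It therefore suffices to check the candidate sets.

For fixed $J$, a nonempty set $B$ forms a closed pair with $J$ exactly when each of its elements does. In the bipartite graph of Section 4, the neighbourhood of $B$ is $E(B,J)$. By Hall's theorem, every such $B$ has at least $|B|+1$ neighbours if and only if the left side can be matched after duplicating any one of its vertices.

Replacing each $r_t$, and $N-1$, by its minimum with $n+1$ does not change whether (1) holds. The test therefore consists of at most $n^3$ matching problems of polynomial size. ∎
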